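# Adaptive Reconstruction of Noisy Pooled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy pooled data problem, $k=n^\theta$ out of $n$ agents hold the bit one. A query reads a multi-set of at most $n/2$ agents and reports the sum of their bits. Either every single read is flipped independently, or Gaussian noise is added to the sum. We ask how many queries are needed when they can be conducted in rounds.

First, we determine the sharp threshold under unrestricted adaptivity for every $\theta\in(0,1)$. On the Z-channel it is $\Lambda(\theta)k$, where $\Lambda$ interpolates $\log_2(1/\theta)$ linearly between the powers of $1/2$. With false positives it is $2(1-\theta)k$ for $\theta>1/2$ and an explicit multiple of $\sqrt{n\ln k}$ for $\theta\le1/2$. Second, whenever the threshold is of order $k$, we characterize the exact leading constant for every fixed number of rounds. All upper bounds are attained in polynomial time, and all lower bounds hold for arbitrary algorithms.

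*Index Terms:* Pooled Data, Random Noise, Adaptivity, Round Complexity, Sharp Threshold

## I. Introduction

Hahn-Klimroth and Kaaser [1] posed the reconstruction problem for noisy pooled data in the following form. Each of $n$ agents holds a hidden bit, and exactly $k$ of these bits are one. A query node reads a multi-set of $\Gamma=n/2$ agents and reports the sum of what it reads. All bits are to be recovered from few queries.

In the *noisy channel model*, a read turns a one into a zero with probability $p$ and a zero into a one with probability $q$. The case $q=0$ is the Z-channel (Z), and the case $q>0$ is the general noisy channel (GNC). In the *noisy query model* (NQ), the reads are correct and $\mathcal N(0,\lambda^2)$ noise is added to the sum.

An agent may occur several times in a query, and in the channel model each occurrence is read with fresh noise. This hardly matters for the random design of [1], but it makes a query a budget of $\Gamma$ reads that can be spent at will. Once earlier results have ruled out most agents, each remaining agent can be read many times. On the Z-channel this has a price, since every read of a one adds noise.

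We therefore ask: *how many queries are needed if they may be conducted in $r$ rounds?* Rounds are the natural measure of time, because queries are slow but can run in parallel.

### A. Our Contribution

Throughout, $k=\lfloor n^\theta\rfloor$ and $\lambda=n^\ell$. The parameters $\theta\in(0,1)$, $\ell\in[0,1)$, $p>0$ and $q\ge0$ are known constants with $p+q<1$. We write w.h.p. for "with probability $1-o(1)$".

We call $m^*$ the *threshold* for a class of algorithms if two statements hold for every $\varepsilon>0$. Some polynomial-time algorithm in the class recovers all bits w.h.p. with at most $(1+\varepsilon)m^*$ queries. Every algorithm in the class that uses at most $(1-\varepsilon)m^*$ queries fails w.h.p., regardless of its running time.

**Theorem 1 (Noisy Channel Model).** *Let $h\ge0$ be the integer with $2^{-h-1}\le\theta<2^{-h}$, and let $\Lambda(\theta)=h+2-2^{h+1}\theta$. The threshold for adaptive algorithms is*

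- *(Z)* $\;m^*=\Lambda(\theta)\,k$,
- *(GNC, $\theta>1/2$)* $\;m^*=2(1-\theta)\,k$,
- *(GNC, $\theta\le1/2$)* $\;m^*=\dfrac{2\sqrt{q(1-q)}}{1-p-q}\sqrt{n\ln k}$.

**Theorem 2 (Noisy Query Model).** *The threshold for adaptive algorithms is $\frac{1-\theta}{1-\ell}\,k$ if $\ell<\theta$, and $2\lambda\sqrt{2\ln k}$ if $\ell\ge\theta$.*

*Remark.* The first two thresholds in Theorem 1 do not depend on the flip probabilities. For $\theta>1/2$ they coincide, so false positives cost nothing to first order.

To treat all models at once, put $\ell=1/2$ on the GNC. Define the *noise floor* by $f(x)=x/2$ on the Z-channel and by $f(x)=\ell$ otherwise. The noise is *moderate* if $\Delta:=\theta-f(\theta)>0$, and *heavy* otherwise. Under moderate noise we write the above thresholds as $c_\infty k$. Let
$$\operatorname{cap}_x(z)=\big(\min\{x,z\}-f(x)\big)_+ .$$

An *$r$-schedule* consists of a random sequence $\theta=U_0\le U_1\le\dots\le U_r=1$ with finitely many possible values, and of finitely supported measures $\nu_1,\dots,\nu_r$ on $[0,1]$. We require that for all $t$ and all $z\in[\theta,1]$,
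$$\mathbb E\big[(U_t-U_{t-1})\mathbf 1\{U_{t-1}\le z\}\big]\le \operatorname{Cap}_t(z):=\int\operatorname{cap}_x(z)\,\nu_t(dx). \tag{1}$$
The *cost* of the schedule is $m_1+\dots+m_r$, where $m_t$ is the total mass of $\nu_t$. Let $c_r$ be the infimum of the costs. Section III explains what a schedule means algorithmically.

**Theorem 3 (Rounds).** *Under moderate noise the following hold.*

*(a) For every fixed $r$, the threshold for $r$-round algorithms is $c_rk$.*

*(b) There is a constant $C$ with $C^{-r}\le c_r-c_\infty\le Cr^{-1/2}$ for all $r$.*

*(c) We have $c_2=(w-\theta)/\Delta$, where $w\in(\theta,1)$ solves*
$$\max_{x\in[0,1]}\int_\theta^w\operatorname{cap}_x(z)\frac{1-w}{(1-z)^2}\,dz=\Delta. \tag{2}$$
*For GNC and NQ this gives $c_2=(1-e^{-y})/\chi$, where $\chi=\frac{\theta-\ell}{1-\theta}$ and $y>0$ solves $e^y=1+\chi+y$.*

*Under heavy noise with $\theta<\ell$, two rounds attain the adaptive threshold.*

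Thus under moderate noise no fixed number of rounds is optimal, and $O(\varepsilon^{-2})$ rounds come within a factor $1+\varepsilon$ of the optimum.

### B. Related Work

Without noise, the information-theoretic threshold for non-adaptive set queries is $2\frac{1-\theta}{\theta}k$ [2]–[4]. Efficient algorithms with $O(k)$ queries are known in the adaptive [5] and in the non-adaptive setting [6]. Scarlett and Cevher [7] prove lower bounds under noise.

The non-adaptive bounds of [1] are $O(k\ln n)$ on the Z-channel and $O(n\ln n)$ on the GNC. Hahn-Klimroth, Kaaser and Rau [8] study approximate recovery in the same model. Li, Sangwan, Li and Mazumdar [9] consider non-adaptive binary designs. They obtain the order $k\ln(n/k)$ for Bernoulli designs on the Z-channel, and the order $k\ln(n/k)/\ln(1+k/\lambda^2)$ under Gaussian noise. Our algorithms gain both from deliberately chosen multiplicities and from adaptivity. Our subject is the second gain, and $r=1$ serves only as a baseline.

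The closest ideas come from sparse recovery with real linear measurements. Indyk, Price and Woodruff [10] observed that shrinking a candidate set raises the signal-to-noise ratio, so that later measurements yield more bits. This gives $O(k\log\log(n/k))$ measurements. Kamath and Price [11] give bounds for a constant number of rounds that nearly match for small $k$. These results concern a different noise model and do not determine leading constants.

We use the observation of [10], but we stagger the searches so that one query serves searches at different stages. Section V shows that staggering is needed to reach the threshold. Our lower bound extracts such a staggered schedule from the posterior distributions of an arbitrary algorithm.

Several further ingredients are known. Placing messages in different digits above a noise floor is standard in network information theory [12]. Recovering a small set from power sums goes back to BCH codes; see [13]. Comparing with an auxiliary distribution is the information-spectrum method [14]. Screening followed by re-examination, and the amplitude $\sqrt{2\ln k}$, are familiar from adaptive sensing [15], [16].

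## II. Model

The ground truth $\sigma\in\{0,1\}^n$ is uniform among the vectors of weight $k$. We speak of *one-agents* and *zero-agents*. A query is a nonzero vector $a\in\mathbb N_0^n$ of multiplicities with $|a|=\sum_ja_j\le\Gamma=\lfloor n/2\rfloor$. Its *load* is $X=\langle a,\sigma\rangle$. The noise of different queries is independent.

In each round, an algorithm chooses a batch of queries based on all earlier results. The size of a batch may depend on those results, but the total number of queries is at most $m$ in every execution. Finally the algorithm outputs an estimate $\tilde\sigma$.

One may insist on $|a|=\Gamma$, as in [1]. Our algorithms then fill up each query with copies of agent 1, which is a zero-agent w.h.p., and the proofs are unchanged.

### A. Noisy Channel Model

The result of a query is the independent sum
$$Y=\operatorname{Bin}(X,1-p)+\operatorname{Bin}(|a|-X,q).$$
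Let $b=1-p-q$. Given $\sigma$ and $a$, the result has mean $q|a|+bX$ and variance $V=p(1-p)X+q(1-q)(|a|-X)$. We estimate the load by $\hat X=(Y-q|a|)/b$.

### B. Noisy Query Model

The result is $Y=X+\mathcal N(0,\lambda^2)$. We use the same notation with $q=0$, $b=1$ and $V=\lambda^2$.

## III. Algorithms

### Pipelined Search (Moderate Noise)

We split the agents into small cells and search all cells separately. A cell is at *level* $u$ if about $n^{1-u}$ of its agents are still candidates for bit one. Cells start at level $\theta$ and finish at level $1$. At level $u$, a query can afford to read each candidate about $n^u$ times.

Think of the load as a number with many digits. If the load is about $n^x$, the digits between $n^{f(x)}$ and $n^x$ survive the noise. A cell at level $z$ can only write into digits below $n^z$. Hence $\operatorname{cap}_x(z)$ measures the digits available to it. Condition (1) says that every round offers enough digits for the planned progress. Cells that are ahead fill the high digits, and cells that are behind fill the low digits of the same queries.

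Formally, let
$$\kappa=\lceil\ln^2n+\ln^{7/4}n\rceil,\qquad B=2^{\lceil\sqrt{\ln n}\rceil},\qquad D=\kappa B,\qquad L=\log_Dn .$$
Then $L\to\infty$, $\ln D\sim\ln B$, and $D$ exceeds every fixed power of $\ln n$. A query of *type* $x$ has one *position* for each integer $i$ with $f(x)L+1\le i\le xL-1$. Position $i$ is *admissible* for level $u$ if $i\le uL-2$.

**Algorithm 1: Pipelined Search.** The input is an $r$-schedule and $\varepsilon>0$.

Split the agents evenly into $\lceil k/\ln^2n\rceil$ cells. Assign to each cell a value of the sequence $(U_0,\dots,U_r)$, with frequencies equal to the probabilities up to rounding. Initially all agents are candidates. In round $t$, do the following.

1. A cell that moves from level $u$ to level $u'>u$ splits its candidates into bins $1,\dots,M$ of size at most $\lceil n^{1-u'}\rceil$, where $M=\lceil2\kappa n^{u'-u}\rceil$. It picks a prime $M'\in(M,2M]$.
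2. For $e=1,\dots,\kappa$, each candidate $j$ of this cell writes $\operatorname{bin}(j)^e\bmod M'$ with $\lceil\log_BM'\rceil$ digits in base $B$. Each choice of $e$ and of a digit defines a *probe* $g\in\{0,\dots,B-1\}^n$ supported on the cell's candidates.
3. For each $x$, create $\lceil(1+\varepsilon)k\,\nu_t(\{x\})\rceil$ queries of type $x$. Go through the probes in increasing order of $u$, and give each a free position that is admissible for $u$.
4. A query holding probes $g_i$ at positions $i$ reads $a=\sum_iD^ig_i$. It rounds $\hat X$ to the nearest multiple of $D^{\lceil f(x)L+1\rceil}$ and sends digit $i$ in base $D$ to the cell of $g_i$.
5. Each of these cells computes which bins contain one-agents, and keeps only their members as candidates.

After round $r$, the remaining candidates output one.

### Screening (Heavy Noise)

On the GNC, define $\lambda=\sqrt{q(1-q)\Gamma}/b$. Then $\lambda=\Theta(n^\ell)$ in both models, and both heavy-noise thresholds equal $(2+o(1))\lambda\sqrt{2\ln k}$.

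**Algorithm 2: Screening.** Let $H=\lceil(1+2\varepsilon)\lambda\sqrt{2\ln k}\rceil$.

1. Split the agents into as few blocks of size at most $\Gamma/H$ as possible.
2. Query each block with multiplicity $H$, and keep it if $\hat X\ge\varepsilon\lambda\sqrt{2\ln k}$.
3. Find the one-agents in the kept blocks by the clean-up in Section IV-E.

## IV. Analysis

### A. Preliminaries

The letter $C$ denotes constants that depend only on the model parameters. In lower bounds we fix the best outcome of the algorithm's random choices. Thus we may assume that the algorithm is deterministic, and also that its output has weight $k$.

**Lemma 4.** *For any algorithm with at most $n$ queries, w.h.p. every query satisfies*
$$\big|Y-q|a|-bX\big|\le(1+\sqrt V)\ln^2n. \tag{3}$$
*Moreover, given $\sigma$ and $a$, the mass function or density of $Y$ is at most $C/(1+\sqrt V)$.*

*Proof.* Conditionally on $\sigma$ and the past, (3) fails with probability $n^{-\omega(1)}$ by Theorem 12 in the appendix. A union bound gives the first claim. The second is clear for NQ, since $\lambda\ge1$. In the channel model it follows by Fourier inversion from $|\mathbb Ee^{\mathrm isY}|\le\exp(-2V\sin^2(s/2))$. ∎

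Sections IV-B to IV-D assume moderate noise. We use repeatedly that $\operatorname{cap}_\theta(z)=\Delta$ and $\operatorname{cap}_x(z)\le z-f(z)$ for $z\ge\theta$.

### B. Achievability

**Lemma 5.** *Given an $r$-schedule of cost $c$, Algorithm 1 runs in polynomial time, uses at most $(1+\varepsilon)ck+O(1)$ queries, and recovers $\sigma$ w.h.p.*

*Proof.* The running time and the number of queries are clear from the description. A cell contains at most $\ln^2n+1$ one-agents in expectation. By Theorem 12, w.h.p. no cell contains more than $\kappa$. Assume this and (3).

We show by induction that a cell at level $u$ has at most $2\kappa n^{1-u}$ candidates, which include all its one-agents. This holds for $u=\theta$. It also guarantees that the bins in Step 1 exist.

*All probes find a position.* A cell moving from $u$ to $u'$ creates $\kappa\lceil\log_BM'\rceil=(u'-u+o(1))L\ln^2n$ probes. Fix one of the finitely many levels $z$ from which cells move in round $t$. The number of probes from levels at most $z$ is
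$$(1+o(1))\,kL\;\mathbb E\big[(U_t-U_{t-1})\mathbf 1\{U_{t-1}\le z\}\big],$$
and the expectation is a positive constant. A query of type $x$ has at least $\operatorname{cap}_x(z)L-4$ positions that are admissible for $z$. In total there are at least $(1+\varepsilon-o(1))kL\operatorname{Cap}_t(z)$ such positions. By (1), Step 3 never gets stuck.

*The queries are small enough.* A probe from level $u$ has $|g|\le2Dn^{1-u}$. At an admissible position it therefore uses $D^i|g|\le2n/D$ reads. Hence $|a|\le2nL/D\le\Gamma$.

*The digits are correct.* Each value $\langle g_i,\sigma\rangle$ is at most $\kappa(B-1)<D$, so these values are the digits of $X$ in base $D$. Thus $X\le n^x$, and $X$ is a multiple of $D^{\lceil f(x)L+1\rceil}\ge Dn^{f(x)}$. In all three models $V\le n^{2f(x)}$. Now (3) gives $|\hat X-X|=O(n^{f(x)}\ln^2n)$, so rounding returns $X$.

*The bins are correct.* From the values of its probes, a cell obtains $\sum_j\operatorname{bin}(j)^e\bmod M'$ for $e=1,\dots,\kappa$, where $j$ runs over its one-agents. Pad the list of their bin numbers with zeros to length $\kappa$. As $M'>\kappa$, Newton's identities yield the monic polynomial over $\mathbb F_{M'}$ with this list of roots. Its nonzero roots are the occupied bins. These contain at most $\kappa\lceil n^{1-u'}\rceil\le2\kappa n^{1-u'}$ agents, which completes the induction.

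When $u'=1$, each bin holds at most one agent. The final candidates are therefore exactly the one-agents. ∎

### C. Failure Below the Threshold

An arbitrary algorithm has no cells or candidates, so we define levels through the posterior distribution. Fix an algorithm with $m=O(k)$ queries and $r$ rounds. For now, $r$ may depend on $n$. Fix an integer $K$, and let $\delta=(1-\theta)/K$ and $\mathcal U=\{\theta,\theta+\delta,\dots,1\}$.

Let $\pi_t(j)$ be the probability of $\sigma_j=1$ given the results of the first $t$ rounds. On impossible results, set it to zero. For $t<r$, the *level* $u_t(j)$ is the largest $u\in\mathcal U$ such that $u=\theta$ or $\max_{s\le t}\pi_s(j)\ge n^{u-1}$. Finally, set $u_r(j)=1$ if $\tilde\sigma_j=1$, and $u_r(j)=u_{r-1}(j)$ otherwise.

Levels start at $\theta$, never decrease, and satisfy
$$\pi_t(j)\le n^{u_t(j)+\delta-1}\qquad(t<r). \tag{4}$$
Each $\pi_t(j)$ is a martingale with mean $k/n$. Doob's inequality gives $n^{u-1}\,\mathbb P(\max_t\pi_t(j)\ge n^{u-1})\le k/n$. Summing over $u$ and $j$, we obtain
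$$\mathbb E\sum_jn^{u_r(j)-1}\le n^\theta+(K+1)k . \tag{5}$$

Given *barriers* $z_1,\dots,z_r\in\mathcal U\cup\{0\}$ and $z_{r+1}=0$, agent $j$ *retires* after round
$$T(j)=\min\{t\ge0:u_t(j)>z_{t+1}\}\le r .$$
It is *active* in rounds $1,\dots,T(j)$. Let $t(i)$ be the round of query $i$. Define the type of this query as $x_i=\log_n\max\{1,X_i\}$ on the Z-channel, and as $x_i=1$ otherwise.

The next lemma says that all progress made before retirement must pass through digits below the barriers.

**Lemma 6.** *For every deterministic choice of barriers, w.h.p.*
$$\sum_{j:\sigma_j=1}\big(u_{T(j)}(j)-\theta\big)\le\sum_i\operatorname{cap}_{x_i}(z_{t(i)})+\delta(2m+k). \tag{6}$$

*Proof.* Split the load of each query as $X=X^{\rm ret}+X^{\rm act}$, according to retired and active agents. Let $P$ be the true joint density of $\sigma$ and the results. Thus $P=\binom nk^{-1}\prod_iP_i$, where $P_i$ is the conditional mass or density of result $i$.

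We define a second distribution $Q$ by running the algorithm on artificial results. Levels and retirement times are computed by the same functions of the results as before.

- The bit $\sigma_j$ is drawn only when $j$ retires. It equals one with probability $\frac12n^{u_{T(j)}(j)-1}$.
- The result of query $i$ is drawn with mass or density $Q_i$ proportional to $1/(1+|y-y_0|)$ on $|y-y_0|\le n^2$. Here $y_0=q|a|+bX^{\rm ret}$ depends only on bits that have already been drawn. The normalizing constant is $O(\ln n)$.

Since $\mathbb E_P[Q/P]\le1$, w.h.p. $Q\le nP$ in the true experiment. By (5), w.h.p. $\sum_jn^{u_r(j)-1}\le k\sqrt{\ln n}$. Use $\binom nk\ge n^{(1-\theta)k}$ and $\ln(1-v/2)\ge-v$ for $v\in[0,1]$. We get w.h.p.
$$1\ge\log_n\frac QP\ge\sum_{j:\sigma_j=1}\big(u_{T(j)}(j)-\theta\big)-\sum_i\log_n\frac{P_i}{Q_i}-o(k). \tag{7}$$

By Lemma 4, w.h.p. all queries satisfy $|Y-y_0|\le X^{\rm act}+(1+\sqrt V)\ln^2n\le n^2$, and hence
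$$\frac{P_i}{Q_i}\le C\ln^3n\,\Big(1+\frac{X^{\rm act}}{1+\sqrt V}\Big). \tag{8}$$

An agent that is active in round $t$ has $u_{t-1}(j)\le z_t$. By (4), the expectation of $X^{\rm act}$ given the earlier rounds is at most $|a|n^{z_t+\delta-1}$. Call a query *regular* if
$$X^{\rm act}\le|a|\,n^{z_t+2\delta-1}.$$
By Markov's inequality, the expected number of irregular queries is at most $mn^{-\delta}$. By (8), each contributes at most 2 to the last sum in (7). So w.h.p. they contribute $o(k)$ in total.

For a regular query we distinguish the three models.

- On the Z-channel, $X^{\rm act}\le n^{\min\{x_i,z_t+2\delta\}}$ and $1+\sqrt V\ge n^{x_i/2}/C$.
- On the GNC, $V\ge|a|/C$, so $X^{\rm act}/\sqrt V\le Cn^{z_t+2\delta-1/2}$.
- For NQ, $X^{\rm act}/\sqrt V\le n^{z_t+2\delta-\ell}$.

In each case (8) gives $\log_n(P_i/Q_i)\le\operatorname{cap}_{x_i}(z_t)+2\delta+o(1)$. Inserting this into (7) proves the lemma. ∎

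The level sequences need not satisfy (1) themselves. An algorithm may collect information in one round that shows in the marginals only later. However, the inequalities (6) are the cut conditions of a flow that credits this progress to earlier rounds.

**Lemma 7.** *For fixed $r$, every $r$-round algorithm with $m\le(1-\varepsilon)c_rk$ queries fails w.h.p.*

*Proof.* There are only $(K+2)^r$ choices of barriers, so w.h.p. (6) holds for all of them. We show that no such execution has $\tilde\sigma=\sigma$ if $K$ is large. Suppose that one does. Then $u_r(j)=1$ for all one-agents.

Let $\nu_t$ put mass $1/k$ on $x_i$ for each query $i$ of round $t$. Add to $\nu_1$ an atom of mass $\eta=\delta(2m/k+1)/\Delta$ at $\theta$. Then for all barriers,
$$\frac1k\sum_{j:\sigma_j=1}\big(u_{T(j)}(j)-\theta\big)\le\sum_s\operatorname{Cap}_s(z_s). \tag{9}$$
Indeed, the left side vanishes if $z_1=0$. Otherwise the atom absorbs the error term in (6).

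Consider the following bipartite network.

- For each one-agent $j$ and each round $t$, there is a source $(j,t)$ with supply $(u_t(j)-u_{t-1}(j))/k$.
- For each round $s$ and each $z\in\mathcal U$, there is a sink $(s,z)$. Capacities are chosen so that the sinks $(s,z')$ with $z'\le z$ have total capacity $\operatorname{Cap}_s(z)$.
- Source $(j,t)$ may ship to sink $(s,z)$ if $s\le t$ and $z\le u_{s-1}(j)$.

For a set $\mathcal S$ of sources, choose the barriers
$$z_s=\max\{u_{s-1}(j):(j,t)\in\mathcal S,\ t\ge s\},\qquad\max\emptyset=0 .$$
The neighbors of $\mathcal S$ have total capacity $\sum_s\operatorname{Cap}_s(z_s)$. Every $(j,t)\in\mathcal S$ satisfies $u_{s-1}(j)\le z_s$ for all $s\le t$, so $t\le T(j)$. The supply of $\mathcal S$ is therefore at most the left side of (9). By the max-flow min-cut theorem, all supply can be shipped.

Let $d_s(j)/k$ be the amount shipped from the sources of $j$ to the sinks of round $s$. Put $U_t(j)=\theta+\sum_{s\le t}d_s(j)$. Then $U_r(j)=1$. Also $U_t(j)\ge u_t(j)$, because no supply is shipped to a later round.

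If $U_{s-1}(j)\le z$, then $u_{s-1}(j)\le z$, so in round $s$ agent $j$ only uses sinks $(s,z')$ with $z'\le z$. Hence the sequence $(U_t(j))_t$ of a uniformly random one-agent satisfies (1). We conclude that $c_r\le m/k+\eta\le(1-\varepsilon)c_r+O(\delta)$, which is false for large $K$. ∎

Lemmas 5 and 7 prove Theorem 3(a).

### D. Evaluating the Constants

The following lemma gives a primal and a dual description of $c_\infty$.

**Lemma 8.** *There are a finitely supported measure $\nu$ of mass $c_\infty$ and finitely many weights $\omega_z>0$, with $z\in(\theta,1]$, such that*

*(i) $\int\operatorname{cap}_x(z)\,\nu(dx)\ge z-\theta$ for all $z\in[\theta,1]$,*

*(ii) $\sum_z\omega_z\operatorname{cap}_x(z)\le1$ for all $x\in[0,1]$,*

*(iii) $\sum_z\omega_z(z-\theta)=c_\infty$ and $\Delta\sum_z\omega_z<1$.*

*Proof.* For GNC and NQ, put mass $\frac{1-\theta}{1-\ell}$ at $x=1$, and use the single weight $\omega_1=1/(1-\ell)$. Inequality (i) is linear in $z$ and holds at both endpoints. The other claims are immediate.

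On the Z-channel, let $\theta'=2^h\theta\in[\frac12,1)$. Put mass 1 at each point $2^i\theta$ with $1\le i\le h$, and mass $2(1-\theta')$ at $1$. The intervals $[x/2,x]$ of the first $h$ atoms tile $[\theta,\theta']$, which gives (i) for $z\le\theta'$. For $z\ge\theta'$ we need $2(1-\theta')(z-\frac12)\ge z-\theta'$, and this holds at both endpoints. The total mass is $h+2-2\theta'=\Lambda(\theta)$.

Let $\omega_1=2$ and $\omega_{2^{-i}}=2^i$ for $1\le i\le h$. Define $\varphi(u)=2^{i+1}$ for $u\in(2^{-i-1},2^{-i}]$ and $i\ge0$. Then $\sum_{z\ge u}\omega_z\le\varphi(u)$. For $x>0$ this yields
$$\sum_z\omega_z\operatorname{cap}_x(z)=\int_{x/2}^x\sum_{z\ge u}\omega_z\,du\le\int_{x/2}^x\varphi(u)\,du=1,$$
and the case $x=0$ is trivial. Finally, $\sum_z\omega_zz=h+2$ and $\sum_z\omega_z=2^{h+1}$, which gives (iii). ∎

**Proof of Theorem 3(b).** For the upper bound we start the cells at different times. Let $K=\lceil\sqrt r\rceil$, $\delta=(1-\theta)/K$ and $G=r-K+1$. Choose $\tau$ uniformly from $\{0,\dots,G-1\}$, and set
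$$U_t=\theta+\delta\min\{K,(t-\tau)_+\}.$$
In any round, each level is left with probability at most $1/G$. So the left side of (1) is at most $(z-\theta+\delta)/G$. Add an atom of mass $\delta/\Delta$ at $\theta$ to $\nu$, divide by $G$, and use this measure in every round. By Lemma 8(i) this is a schedule. Its cost is $\frac rG(c_\infty+\delta/\Delta)=c_\infty+O(r^{-1/2})$.

For the lower bound, take any $r$-schedule and let
$$\Phi(u)=\sum_z\omega_z(\min\{u,z\}-\theta),\qquad A_t=\mathbb E\,\Phi(U_t).$$
Then $A_0=0$ and $A_r=c_\infty$. Note that
$$\min\{U_t,z\}-\min\{U_{t-1},z\}\le(U_t-U_{t-1})\mathbf 1\{U_{t-1}\le z\}.$$
By (1) and Lemma 8(ii), the waste $W_t=m_t-(A_t-A_{t-1})$ is nonnegative. The cost of the schedule is $c_\infty+\sum_tW_t$.

By Lemma 8(iii), there is $\zeta\in(\theta,1)$ with $\gamma:=(\zeta-f(\zeta))\sum_z\omega_z<1$. The function $\Phi$ is increasing with Lipschitz constant $\sum_z\omega_z$. Applying (1) at $\zeta$ and then Markov's inequality gives
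$$A_t-A_{t-1}\le\gamma m_t+c_\infty\mathbb P(U_{t-1}>\zeta)\le\gamma m_t+\frac{c_\infty}{\Phi(\zeta)}A_{t-1}.$$
Substituting $m_t=A_t-A_{t-1}+W_t$ yields $A_t\le C(A_{t-1}+W_t)$. Hence $c_\infty\le C^r\sum_tW_t$, and the claim follows after enlarging $C$. ∎

**Proof of Theorems 1 and 2 under moderate noise.** Achievability follows from Lemma 5 and Theorem 3(b).

For the converse, view an adaptive algorithm as having $r=m$ rounds. Apply Lemma 6 to the $K+1$ constant barrier sequences $z_1=\dots=z_r\in\mathcal U$. If $\tilde\sigma=\sigma$, every one-agent retires at a level of at least $z_1$. Rounding an arbitrary $z\in[\theta,1]$ down to $\mathcal U$, we see that w.h.p. success implies
$$k(z-\theta)\le\sum_i\operatorname{cap}_{x_i}(z)+2\delta(m+k)\qquad\text{for all }z\in[\theta,1].$$
Summing with the weights $\omega_z$ gives $c_\infty k\le m+O(\delta k)$. For $m\le(1-\varepsilon)c_\infty k$ and large $K$, this is false. ∎

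**Proof of Theorem 3(c).** Denote the left side of (2) by $I(w)$. It is continuous, with $I(\theta)=0$ and $\liminf_{w\to1}I(w)\ge1-f(1)>\Delta$. So a solution $w$ exists.

For a 2-schedule, write $U=U_1$ and $F(z)=\mathbb E[(1-U)\mathbf 1\{U\le z\}]$. The least possible $m_1$ is $\mathbb E(U-\theta)/\Delta$. The second round requires $F\le\operatorname{Cap}_2$. By Fubini's theorem,
$$\mathbb E(w-U)_+=\int_\theta^wF(z)\frac{1-w}{(1-z)^2}\,dz\le m_2I(w)=m_2\Delta .$$
Therefore $w-\theta\le\mathbb E(U-\theta)+\mathbb E(w-U)_+\le(m_1+m_2)\Delta$.

Conversely, let $x$ attain the maximum in (2). Give $U$ an atom $m_2\operatorname{cap}_x(\theta)/(1-\theta)$ at $\theta$ and the density $m_2\operatorname{cap}_x'(u)/(1-u)$ on $(\theta,w)$. Here $m_2$ is chosen to make the total mass one. Then $F=m_2\operatorname{cap}_x$ on $[\theta,w]$, so mass $m_2$ at type $x$ is feasible and all inequalities above are tight. Rounding $U$ up to a fine grid does not increase $F$ and changes $m_1$ arbitrarily little. Thus $c_2=(w-\theta)/\Delta$.

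For GNC and NQ, the maximum is attained at $x=1$. With $y=\ln\frac{1-\theta}{1-w}$, equation (2) becomes $(1+\chi)(1-e^{-y})-ye^{-y}=\chi$. This is equivalent to $e^y=1+\chi+y$. ∎

### E. Heavy Noise

Now $\theta\le\ell$, so $k=O(\lambda)$. Lemmas 9 and 11 prove the remaining parts of Theorems 1–3.

**Lemma 9.** *Algorithm 2 recovers $\sigma$ w.h.p. with $(2+o(1))H$ queries. If $\theta<\ell$, it uses two rounds.*

*Proof.* There are $(2+o(1))H$ blocks, and each contains $o(1)$ one-agents in expectation. By Theorem 12, w.h.p. none contains more than $\ln n$. Then every screening query has $V\le(1+o(1))b^2\lambda^2$. For fixed $s>0$, Theorem 12 gives
$$\mathbb P\big(|\hat X-X|\ge s\lambda\sqrt{2\ln k}\big)\le k^{-s^2+o(1)} .$$
Taking $s=1+\varepsilon$ shows that w.h.p. all occupied blocks are kept. Taking $s=\varepsilon$ shows that w.h.p. at most $N=k+Hk^{-\varepsilon^2/2}$ blocks are kept.

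For the clean-up, let $R=\lceil C\lambda\sqrt{\ln n}\rceil=\Theta(H)$ with $C$ large, and let $S=\lfloor\Gamma/R\rfloor$. For $g\in\mathbb N_0^n$ with $|g|\le S$, we query $Rg$ and round $\hat X/R$. Since $V=O(\lambda^2)$, this returns $\langle g,\sigma\rangle$ with probability at least $1-n^{-2}$. So we may treat all such evaluations as exact. The kept blocks contain $O(NS)$ agents.

*Case $\theta<\ell$.* Split the kept agents randomly and evenly into $\Theta(N)$ classes, at least $2k$ in number and each of size at most $S$. Count the one-agents in each class. Do this $\lceil2\log_2n\rceil$ times in parallel. Each time, a given zero-agent lies in a class with count zero with probability at least $1/2$. Thus w.h.p. all zero-agents are exposed. The cost is $O(N\ln n)=o(H)$.

*Case $\theta=\ell$.* Here $H=\Theta(k\sqrt{\ln k})$ and $N\le2k$. Cut the kept blocks into $O(k)$ pieces of size at most $S$, and count the one-agents in each. In stage $t=1,\dots,\lceil\log_2S\rceil$, halve every occupied piece and count again. There are at most $2k$ halves, each of size at most $2^{1-t}S$.

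All counts are below $\beta=\lceil\ln n\rceil+1$. With weights $1,\beta,\beta^2,\dots$, one evaluation therefore yields the counts of $\max\{1,\lfloor(t-1)/\log_2\beta\rfloor\}$ halves. Stage $t$ costs $O(1+k\ln\beta/t)$ queries. The total is $O(k(\ln\ln n)^2)=o(H)$.

In both cases, the algorithm stops if it would exceed its query budget. ∎

The converse needs a Gaussian approximation of likelihood ratios on the GNC.

**Lemma 10.** *Let $q>0$. Let $Y$ be a sum of $N\ge n^{1/4}$ independent Bernoulli variables with parameters in $\{q,1-p\}$, with mean $\mu$ and variance $V$. Obtain $Y_d$ by changing $d=O(\sqrt{N\ln n})$ parameters from $q$ to $1-p$, and put $\alpha=bd/\sqrt V$. Uniformly over integers $y$ with $|y-\mu|\le\sqrt N\ln^2n$,*
$$\ln\frac{\mathbb P(Y_d=y)}{\mathbb P(Y=y)}=\alpha\,\frac{y-\mu}{\sqrt V}-\frac{\alpha^2}2+o(\alpha).$$

*Proof.* For $0\le g<d$, the variables $Y_g$ and $Y_{g+1}$ share a sum $W$ of $N-1$ summands. With $\rho=\mathbb P(W=y-1)/\mathbb P(W=y)$,
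$$\frac{\mathbb P(Y_{g+1}=y)}{\mathbb P(Y_g=y)}=\frac{p+(1-p)\rho}{1-q+q\rho}. \tag{10}$$
We have $\mathbb EW=\mu+bg+O(1)$ and $\operatorname{Var}W=V+O(d)=\Theta(N)$. Tilting the law of $W$ by $e^{sW}$ gives another sum of independent Bernoulli variables, with mean $\mathbb EW+s\operatorname{Var}W+O(Ns^2)$. Let $s_{y-1}$ and $s_y$ be the tilts with means $y-1$ and $y$. Both equal
$$\frac{y-\mu-bg}{V}+O\Big(\frac{\ln^4n}N\Big).$$
Applying Theorem 13 to the two tilted laws gives $s_{y-1}\le\ln\rho\le s_y$. The logarithm of (10) is $b\ln\rho+O(\ln^2\rho)$. Summing over $g$ proves the claim, with error $O(d\ln^4n/N)=o(\alpha)$. ∎

**Lemma 11.** *Every algorithm with $m\le(1-\varepsilon)\,2\lambda\sqrt{2\ln k}$ queries fails w.h.p.*

*Proof.* Let $P_{\sigma'}$ be the law of the results when the algorithm runs on the hidden vector $\sigma'$. For a zero-agent $j$, let $\mathrm{LR}_j$ be the likelihood ratio of $P_{\sigma+e_j}$ to $P_\sigma$ at the observed results. Let $J$ be a uniformly random zero-agent. Grouping terms by the vector $\sigma+e_j$ gives
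$$\mathbb E\big[\mathrm{LR}_J\mathbf 1\{\tilde\sigma=\sigma\}\big]=\frac{\sum_\sigma\sum_{j:\sigma_j=0}P_{\sigma+e_j}(\tilde\sigma=\sigma)}{\binom nk(n-k)}\le\frac{\binom n{k+1}}{\binom nk(n-k)}=\frac1{k+1}. \tag{11}$$

Let $a_{ij}$ be the multiplicity of agent $j$ in query $i$, and let $\alpha_{ij}=ba_{ij}/\sqrt{V_i}$. Every query satisfies $\sum_{j:\sigma_j=0}\alpha_{ij}\le\Gamma/\lambda$. This is clear for NQ. On the GNC it follows from $V\ge q(1-q)(|a|-X)$.

Put $\bar\alpha=(1-\varepsilon/2)\sqrt{2\ln k}$. Call a zero-agent $j$ *light* if $\sum_i\alpha_{ij}\le\bar\alpha$ and, on the GNC, it occurs in no query of size below $n^{1/4}$. The average of $\sum_i\alpha_{ij}$ over the zero-agents is at most $(1-\varepsilon+o(1))\sqrt{2\ln k}$. On the GNC, small queries touch at most $mn^{1/4}=o(n)$ agents. So in every execution, at least an $\varepsilon/3$ fraction of the zero-agents is light.

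Let $\xi_i$ be result $i$, centered and scaled to variance one given $\sigma$ and the past. If $j$ is light and (3) holds, then
$$\ln\mathrm{LR}_j=\sum_i\alpha_{ij}\xi_i-\frac12\sum_i\alpha_{ij}^2+o(\bar\alpha).$$
This is Lemma 10 on the GNC, and it is exact for NQ. The second sum is at most $\bar\alpha^2$. The first agrees with
$$\sum_i\alpha_{ij}\xi_i\,\mathbf 1\Big\{\sum_{i'\le i}\alpha_{i'j}\le\bar\alpha\Big\}.$$
Given $\sigma$ and $j$, this is a sum of martingale differences with variance at most $\bar\alpha^2$. By Chebyshev's inequality, it is at least $-(\ln k)^{3/4}$ w.h.p.

Hence, outside an event of probability $o(1)$, a light $J$ has $\mathrm{LR}_J\ge k^{-(1-\varepsilon/2)}$. Together with (11), this gives
$$\frac\varepsilon3\,\mathbb P(\tilde\sigma=\sigma)-o(1)\le k^{-\varepsilon/2},$$
so the success probability tends to zero. ∎

## V. Numerical Comparison

The direct way to use the observation of [10] is to advance all cells in lockstep, that is, to take $(U_t)$ deterministic. Then (1) forces $m_t\ge(U_t-U_{t-1})/(U_{t-1}-f(U_{t-1}))$. So a lockstep schedule costs at least $\int_\theta^1dz/(z-f(z))$, however many rounds it uses. This bound is $2\ln(1/\theta)$ on the Z-channel and $\ln\frac1{2\theta-1}$ on the GNC. The latter diverges as $\theta\downarrow1/2$, whereas $c_\infty$ stays below 1.

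The table lists the number of queries per one-agent. The entries are evaluations of the formulas above, with $c_1=(1-\theta)/\Delta$.

| Model | $\theta$ | $c_1$ | $c_2$ | Lockstep bound | $c_\infty$ |
|---|---|---|---|---|---|
| Z | 0.25 | 6.00 | 3.48 | 2.77 | 2.00 |
| Z | 0.50 | 2.00 | 1.46 | 1.39 | 1.00 |
| Z | 0.75 | 0.67 | 0.57 | 0.58 | 0.50 |
| GNC | 0.60 | 4.00 | 1.88 | 1.61 | 0.80 |
| GNC | 0.75 | 1.00 | 0.68 | 0.69 | 0.50 |

At $\theta=0.75$, two staggered rounds already beat every lockstep schedule.

## VI. Conclusion

We determined the adaptive threshold for noisy pooled data throughout the sublinear regime. Under moderate noise, an optimal use of $r$ rounds amounts to an optimal schedule: every schedule can be implemented, and every successful algorithm yields a schedule of nearly the same cost.

The results are asymptotic. The algorithms use polynomially large multiplicities, and Algorithm 1 approaches its limit slowly, so we make no claim about small instances. The exact rate at which $c_r$ approaches $c_\infty$ remains open. So does the number of rounds needed at the boundary $\theta=\ell$, where our algorithm uses $O(\ln n)$.

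## Appendix

**Theorem 12 (Bernstein and Chernoff bounds [17, Ch. 2], [18, Ch. 2]).** *Let $Y$ be Gaussian or a sum of independent Bernoulli variables, with variance $V$. For $s>0$, both $\mathbb P(Y-\mathbb EY\ge s)$ and $\mathbb P(Y-\mathbb EY\le-s)$ are at most*
$$\exp\Big(-\frac{s^2}{2V+2s/3}\Big).$$
*For hypergeometric $Y$, the same holds with $\mathbb EY$ in place of $V$.*

**Theorem 13 (Darroch [19]).** *If a sum of independent Bernoulli variables has an integer mean, then its mass function attains its maximum at the mean.*
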